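# Convex set estimates of a multivariate mode and their ellipsoidal limits

Claude

*Autonomous unpublished manuscript*

The mode of a density on $\mathbb R^k$ can be estimated from the convex set of least volume that holds $r$ of $n$ observations. Suppose the density has a well separated mode, near which it falls off like a positive homogeneous function of degree $\beta$. Let $r$ be asymptotic to a multiple of $n^{2\beta/(k+2\beta)}$, the order that yields the minimax rate. It is shown that for $k\ge3$ the set is asymptotically the same as the smallest ellipsoid holding $r$ observations, whatever the shape of the contours. The common limit law is found. In the plane the equivalence fails. The iterated estimate, which keeps a fixed proportion of the data at each step, is also treated. For a continuous density with convex contours, no flat parts and an elliptical peak, it converges at the rate $n^{-1/(k+2\beta)}$ for every $k\ge2$, every $\beta$ and every proportion. For $k\ge3$ its limit laws along subsequences are identified.

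*Key words and phrases.* Mode, minimum volume set, convex set, ellipsoid, affine surface area, limit distribution.

## 1. Introduction

Observations crowd together near a mode, so a small set that holds many of them should lie close to it. In more than one dimension one must decide which sets may compete. Sager [17] worked with polynomial regions that are not too thin. In [18] he used all convex sets and iterated the selection, as Robertson and Cryer [15] had done with intervals. Convex sets have clear attractions. They give an affine equivariant estimate, they can follow any convex contour, and the iterated version needs no window size. Sager expected a more flexible class to give a better estimate, and named computation as the obstacle to using convex sets [17, Sections 1 and 4]. This paper determines what the convex estimates do in large samples.

Much is known about other procedures. Dasgupta and Kpotufe [6] obtain the rate $n^{-1/(k+4)}$ at a smooth mode, up to logarithms, from suitably tuned nearest neighbor balls. Arias-Castro, Qiao and Zheng [1] show that $n^{-1/(k+2\beta)}$ is the minimax rate at a peak of order $\beta$. They attain it adaptively by a recursive histogram with two sufficiently large parameters. As they note, Sager's iteration is known to be consistent, with a suboptimal rate in one dimension. Minimum volume convex sets were studied by Hartigan [9] and Polonik [13]. Limit laws for minimum volume sets, such as those of Davies [7], Kim and Pollard [11] and Berthet and Einmahl [3], concern classes small enough for the empirical process to converge. For $k\ge3$ the convex sets are not such a class [8].

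In fact, at the window size that gives the minimax rate, a convex set can gain many more than $\sqrt r$ observations by bending its boundary around the data. The density itself contributes only order $\sqrt r$. We show that this overfitting is harmless for a geometric reason. To first order the gain is governed by affine surface area, which among bodies of given volume is largest for ellipsoids. By affine invariance, all ellipsoids of that volume have exactly the same expected gain under constant intensity. The gain therefore selects the family of ellipsoids and then cancels from the comparison between them.

Section 2 establishes the geometric fact. The role of affine surface area for random points in convex position is due to Bárány [2] in the plane. Our covering argument is in the manner of Ludwig's proof of semicontinuity [12]. Expected suprema over small patches also appear, for convex regression, in [20].

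Section 3 proves the main result. For $k\ge3$, a homogeneous peak, and $r$ of order $n^{2\beta/(k+2\beta)}$, the smallest convex set and Rousseeuw's minimum volume ellipsoid [16] have the same random limit. Section 4 treats the iteration at elliptical peaks, which include all twice differentiable modes with negative definite Hessian. Section 5 shows that the plane is an exception to the equivalence.

The main result bears on both of Sager's remarks. In its setting, enlarging the class from ellipsoids to all convex sets changes the estimate by a negligible amount. The convex estimate can also be reproduced, to this accuracy, in time polynomial in $n$ for fixed $k$, because a minimum volume ellipsoid is determined by at most $k(k+3)/2$ observations.

## 2. Expected excess counts over convex sets

We write $B$ for the unit ball of $\mathbb R^k$, $|K|$ for volume and $d_H$ for Hausdorff distance. Positive constants $c,C$ may change from line to line. In this section $k\ge3$. Put $d=k-1$, $a=d/(d+2)$ and $P(x)=|x|^2/2$, and let $B'$ be the unit ball of $\mathbb R^d$.

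**DEFINITION 2.1.** Let $\Pi$ be a Poisson process of intensity $\nu$ on $\mathbb R^k$. For a bounded family $\mathcal A$ of sets, put
$$\Gamma_\nu(\mathcal A)=\mathbb E\sup_{K\in\mathcal A}\{\Pi(K)-\nu|K|\}.$$
For a bounded family $\mathcal U$ of functions on $A\subset\mathbb R^d$, let $\Gamma_\nu(\mathcal U;A)$ be this quantity for the sets $\{(x,y):x\in A,\ u(x)\le y\le b\}$. The choice of the upper bound $b$ is immaterial.

We use four elementary rules.

(a) If the affine map $g$ multiplies volume by $t$, then $\Gamma_\nu(g\mathcal A)=\Gamma_{t\nu}(\mathcal A)$. Adding a fixed function to every member of $\mathcal U$ changes nothing.

(b) By Jensen's inequality, $\Gamma$ can only decrease when $\nu$ is lowered or the sets are intersected with a fixed region. Hence it is subadditive over any finite cover of the region where the sets differ. Also $\Gamma_{t\nu}\le\lceil t\rceil\Gamma_\nu$.

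(c) Suppose the sets differ only within a region of volume $b$. By the Poisson Poincaré inequality, the supremum minus the value at any one member has variance at most $b\nu$. In particular, $\Gamma_\nu$ of a finite union of families exceeds the largest individual value by $O(\sqrt\nu)$.

(d) If a set is chosen using only the points in some region, its part outside that region has mean excess zero.

**DEFINITION 2.2.** Let $G(\nu)$ be $\Gamma_\nu(\,\cdot\,;B')$ for the convex functions on $2B'$ with $|u|\le1$. Let $G_\varepsilon(\nu)$ be the same for those with $|u-P|\le\varepsilon$.

Comparing two constant functions shows that $G(\nu)\ge c\sqrt\nu$ for $\nu\geq 1$.

**LEMMA 2.1.** *For $t\le1$, $G(t\nu)\le Ct^aG(\nu)$.*

**PROOF.** If $u$ is convex on $2B'$ and $|u|\le1$, then $\max(P,1+u/2)$ equals $1+u/2$ on $B'$ and equals $P$ near $|x|=2$. For small $s$, place $cs^{-d}$ disjoint balls of radius $2s$ in $B'$. On each of them, $P$ is a scaled copy of $P$ on $2B'$ plus an affine function. So we may make the above replacement separately in every ball, choosing $u$ optimally from the points over the inner ball. The result is convex and bounded by 3. Rules (a) and (d) give $G(3\nu)\ge cs^{-d}G(s^{d+2}\nu/2)$, and (b) completes the proof. ∎

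Fix any sequence $\nu\to\infty$, and write $\operatorname{Lim}$ for the limit along a free ultrafilter on it. Define
$$\kappa=\frac1{|B'|}\ \inf_{\varepsilon>0}\ \liminf_{t\downarrow0}\ t^{-a}\operatorname{Lim}\frac{G_\varepsilon(t\nu)}{G(\nu)} .$$
This is finite by Lemma 2.1, since $G_\varepsilon(\nu)\le G(3\nu)$ for $\varepsilon\le1$.

Let $\phi$ be convex on an open convex set containing a compact set $A$. Let $\mathcal U_\varepsilon(\phi)$ consist of the convex functions within $\varepsilon$ of $\phi$ on that open set, and put
$$L(\phi,A)=\lim_{\varepsilon\downarrow0}\operatorname{Lim}\frac{\Gamma_\nu(\mathcal U_\varepsilon(\phi);A)}{G(\nu)},\qquad I(\phi,A)=\int_A(\det\nabla^2\phi)^{1/(k+1)} .$$
The Hessian exists almost everywhere by Alexandrov's theorem.

**LEMMA 2.2.** *We have $L(\phi,A)\le\kappa I(\phi,A)$. If $A$ is a ball and $\phi$ is smooth with positive definite Hessian, equality holds, and the lower bound needs only functions $u\ge\phi$ that equal $\phi$ outside $A$.*

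**PROOF.** At a point $x$ with positive definite Hessian $H$, call $x+sH^{-1/2}B'$ a *patch*. Map it to $B'$, subtract the tangent plane, and divide heights by $s^2$. As $s\to0$, the transformed $\phi$ tends to $P$ uniformly on $2B'$. The intensity becomes $t\nu$, where $t=s^{d+2}(\det H)^{-1/2}$, and
$$|B'|\,t^a=(\text{volume of the patch})\cdot(\det H)^{1/(k+1)}.\tag{2.1}$$

*Upper bound.* Adding a small multiple of $P$ to $\phi$ cannot lower $L$, by (a). It changes $I$ arbitrarily little, by dominated convergence. So assume that the Hessian is positive definite almost everywhere.

Given $\eta>0$, fix $\varepsilon$ such that $\operatorname{Lim}G_\varepsilon(t\nu)/G(\nu)\le(\kappa+\eta)|B'|t^a$ for a sequence of $t$ tending to 0. Admit only small patches whose $t$ is in this sequence and whose transformed $\phi$ is within $\varepsilon/2$ of $P$ on $2B'$. Apply Vitali's covering theorem at the Lebesgue points of the integrand of $I$. It gives finitely many disjoint such patches, whose terms (2.1) sum to at most $I(\phi,A)+\eta$, and whose interiors cover $A$ except for a compact set of measure below $\eta$. Together they contribute at most $(\kappa+\eta)(I(\phi,A)+\eta)$ to $L$.

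Cover the remaining compact set by grid cubes of small side $s$ and total volume at most $2\eta$. On the ball of radius $2s\sqrt d$ about the center of the $l$th cube, let $\omega_l$ be the largest gap between $\phi$ and a supporting plane at that center. Then $\omega_l$ is at most $Cs^{2-d}$ times the mass of the measure $\Delta\phi$ on the doubled ball. Indeed, a nonnegative convex function is bounded on a ball by a multiple of its mean on the doubled sphere, and the radial derivative of the spherical mean is given by the divergence theorem. Bounded overlap gives $\sum\omega_l\le Cs^{2-d}$.

For functions within $s^2$ of $\phi$, Lemma 2.1 and Hölder's inequality bound the contribution of the cubes by
$$C\sum_l[s^d(s^2+\omega_l)]^a=C\sum_ls^d(1+\omega_l/s^2)^a\le C\eta^{1-a}.$$
Now let $\eta\to0$.

*Lower bound.* Fix a small $\varepsilon$ and put $\delta=\sqrt\varepsilon$, $\rho^2=1+8\delta$. If $|u-P|\le\varepsilon$ on $2B'$, the convex function
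$$\tilde u=(1-\delta)u+\delta\rho^2/2-2\varepsilon$$
is at least $P+\varepsilon$ on $B'$ and at most $P-\varepsilon$ on $|x|=\rho$. In the coordinates of a small patch, $\max(\phi,\tilde u)$ therefore equals $\tilde u$ on $B'$ and equals $\phi$ near $|x|=\rho$.

Fill almost all of $A$ with finitely many disjoint $\rho$-fold enlargements of small patches. Make this replacement in each, choosing $u$ optimally from the points over the patch. The result is convex, and it is uniformly as close to $\phi$ as we please when the patches are small. Each patch gains $G_\varepsilon((1-\delta)t\nu)$. By (d), (2.1) and the definition of $\kappa$,
$$L(\phi,A)\ge\kappa(1-\delta)^a\rho^{-d}I(\phi,A).$$
Let $\varepsilon\to0$. ∎

The next lemma is a form of Dudley's unboundedness theorem [8]. It is the one place where $k\ge3$ is needed.

**LEMMA 2.3.** $\operatorname{Lim}\sqrt\nu/G(\nu)=0$.

**PROOF.** Call the limit $\omega$; it is finite. Fix a nonzero smooth function $\psi\ge0$ supported in $B'$. Place $cs^{-d}$ disjoint balls of radius $s$ in $B'$, with centers $x_l$. For small $b>0$, consider the finitely many convex functions
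$$\phi=P+bs^2\sum_l\pm\,\psi((x-x_l)/s).$$
Since $\int\Delta\psi=0$, each has $I(\phi,B')\ge|B'|-Cb^2$. Choosing the signs from the data gives, for large $\nu$, mean excess at least
$$cs^{-d}(bs^{d+2}\nu)^{1/2}\ge c\sqrt{b\nu},$$
because $d\ge2$.

Now also optimize over $\mathcal U_\varepsilon(\phi)$. For each fixed choice of signs, the additional gain has mean $\Gamma_\nu(\mathcal U_\varepsilon(\phi);B')$ and variance $O(\varepsilon\nu)$, by (c). There are finitely many choices, so the two mean gains add, up to $O(\sqrt{\varepsilon\nu})$. Let $\varepsilon\to0$ and then $s\to0$. Lemma 2.2 gives
$$\kappa|B'|\ge L(P,B')\ge\kappa(|B'|-Cb^2)+c\,\omega\sqrt b .$$
For small $b$ this forces $\omega=0$. ∎

**DEFINITION 2.3.** Let $U_\varepsilon$ be the family of convex bodies $K$ with $|K|=|B|$ and $(1-\varepsilon)B\subset K\subset(1+\varepsilon)B$.

**THEOREM 2.1.** *Let $k\ge3$ and $0<\varepsilon<1$. Let $\mathcal K$ be a compact family of convex bodies of volume $|B|$ that contains no ellipsoid. Then*
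$$\nu^{-1/2}\{\Gamma_\nu(U_\varepsilon)-\Gamma_\nu(\mathcal K)\}\to\infty\qquad(\nu\to\infty).$$

**PROOF.** The affine surface area $\Omega(K)$ is the integral over $\partial K$ of Gauss curvature to the power $1/(k+1)$. On a part of the boundary that is a graph, it is given by $I$. The affine isoperimetric inequality says that $\Omega(K)\le\Omega(B)(|K|/|B|)^a$ for every convex body, with equality only for ellipsoids [10].

Given a body $K$ and $\eta>0$, cover $\partial K$ by the relative interiors of finitely many compact pieces of graphs, whose integrals $I$ sum to at most $\Omega(K)+\eta$. Bodies close to $K$ are given near these pieces by convex functions uniformly close to those of $K$. By (b) and Lemma 2.2, $K$ has a neighborhood $\mathcal N$ with
$$\operatorname{Lim}\Gamma_\nu(\mathcal N)/G(\nu)\le\kappa\Omega(K)+\eta(1+\kappa).\tag{2.2}$$
By (c) and Lemma 2.3, the limit for a finite union of families is the largest of their limits.

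The bodies $\{x\in2B',\ u(x)\le y\le2\}$, with $u$ convex and $|u|\le1$, form a relatively compact family. Its $\Gamma_\nu$ is at least $G(\nu)$. A finite cover by neighborhoods as in (2.2) therefore shows that $\kappa>0$. Each member of $\mathcal K$ then has a neighborhood with limit strictly below $\kappa\Omega(B)$, and another finite cover gives
$$\operatorname{Lim}\Gamma_\nu(\mathcal K)/G(\nu)<\kappa\Omega(B).$$

For $U_\varepsilon$, take $\eta<\varepsilon$ and a ball of radius slightly greater than 1. Apply the lower bound of Lemma 2.2 to both of its hemispheres over $(1-\eta)B'$. If the modifications are small enough, the modified body still has volume above $|B|$. If the radius is close enough to 1, a cut by a hyperplane $x_1=\text{const}>1-\eta$ restores the volume $|B|$. The result belongs to $U_\varepsilon$, and by (d) the cut costs nothing in the mean. Letting $\eta\to0$ gives
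$$\operatorname{Lim}\Gamma_\nu(U_\varepsilon)/G(\nu)\ge\kappa\Omega(B).$$

By Lemma 2.3, the expression in the theorem has $\operatorname{Lim}$ equal to $+\infty$. The sequence of $\nu$ was arbitrary, so the theorem follows. ∎

## 3. The limit law of the smallest convex set

From now on $k\ge2$, unless more is stated. The data are $n$ independent observations from a density $f$.

**DEFINITION 3.1.** The density has a *peak of order* $\beta>0$ at $\theta$ if $\sup_{|x-\theta|>\varepsilon}f(x)<f(\theta)$ for every $\varepsilon>0$, and
$$f(\theta+x)=f(\theta)-q(x)+o(|x|^\beta)\qquad(x\to0).$$
Here $q$ is continuous, positive away from 0, and satisfies $q(tx)=t^\beta q(x)$ for $t>0$. The peak is *elliptical* if $q(x)=|Ax|^\beta$ for a nonsingular matrix $A$.

**DEFINITION 3.2.** Let $\mathscr S$ be either the class of all convex bodies or the class of all ellipsoids. For $r\ge k+1$, a *minimal set* is a member of $\mathscr S$ of least volume among those holding at least $r$ observations. Put
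$$h_n=(f(\theta)/n)^{1/(k+2\beta)},\qquad \nu_n=nf(\theta)h_n^k .$$
With $W$ standard white noise on $\mathbb R^k$, define
$$X(E)=W(E)-\int_Eq$$
for ellipsoids $E$, using a continuous version.

Take $\theta=0$. For a scale $h>0$, divide the observations by $h$ and let $N(K)$ be the number that fall in $K$. Their mean measure has density $\nu(1-e(x))$, where $\nu=nf(0)h^k$ and $e(x)=1-f(hx)/f(0)$. Put
$$\sigma=\nu h^\beta/f(0),\qquad \tau=\sigma/\sqrt\nu=(h/h_n)^{(k+2\beta)/2}.$$
Definition 3.1 gives
$$\nu e/\sigma\to q\ \text{ locally uniformly as }h\to0,\qquad \nu e(x)\ge c\sigma\min(|x|,1/h)^\beta.\tag{3.1}$$

For a family $\mathcal A$, let $Z(\mathcal A)=\max_{K\in\mathcal A}N(K)$. Let $M(\mathcal A)$ be the mean of the corresponding maximum for the Poisson process of constant intensity $\nu$. Volume preserving affine maps leave $M$ unchanged. If all members have volume $v$, then $M(\mathcal A)=\nu v+\Gamma_\nu(\mathcal A)$, and superposition and thinning give, for $t<t'$,
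$$\nu v(t'^k-t^k)\le M(t'\mathcal A)-M(t\mathcal A)\le(t'^k/t^k-1)M(t\mathcal A).\tag{3.2}$$
For bounded families of convex sets, $\Gamma_\nu=o(\nu)$ by the uniform law of large numbers for convex sets [14].

**LEMMA 3.1.** *Suppose $A_-\subset K\subset A_+$ for all $K\in\mathcal A$. Then, up to an error of at most $\nu|A_+|/\sqrt n$,*
$$M(\mathcal A)-\nu\int_{A_+}e\ \le\ \mathbb EZ(\mathcal A)\ \le\ M(\mathcal A)-\inf_{K\in\mathcal A}\nu\int_Ke .$$
*Moreover, $Z(\mathcal A)-N(A_-)$ deviates from its mean by more than $x$ with probability at most $2\exp\{-x^2/(2\nu|A_+\setminus A_-|+x)\}$.*

**PROOF.** Replacing $n$ by a Poisson variable of mean $n$ changes $\mathbb EZ$ by at most the stated error. Then add an independent Poisson process of intensity $\nu e$, which makes the total intensity constant. The added points raise the maximum by at most their number in $A_+$. They raise it by at least their number in a previously optimal set. This proves the bounds on the mean. A maximal count is a self-bounding function, so the last assertion follows from the inequality of [5], applied to the sets $K\setminus A_-$. ∎

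The error term is $O(\sqrt\nu)$ for bounded $h$, and $o(\sqrt\nu)$ when $h\to0$.

**LEMMA 3.2.** *Choose $h$ so that $r=\nu|B|$, and suppose $\tau\ge\tau_0>0$. If $R$ is large, $hR$ is small and $n$ is large, then every rescaled minimal set lies in $RB$, except with probability*
$$C\exp(-c\tau^2R^{2\beta})+\exp(-n^c).$$

**PROOF.** Let $\mathcal J$ consist of the members of $\mathscr S$ of volume $|B|$ that lie between $B/2k$ and $2kB$. For a small constant $c_1$, choose $t$ with $M(t\mathcal J)=r+c_1\sigma R^\beta$. This $t$ is close to 1. By Lemma 3.1, some member of $t\mathcal J$ holds $r$ observations, except with the stated probability. Every minimal set then lies in a member of $\mathscr S$ of volume $t^k|B|$. It suffices to show that no such member reaching outside $RB$ holds $r$ observations.

Consider those whose greatest distance from 0 is between $\rho$ and $2\rho$, where $\rho=2^lR\le1/h$. By John's theorem, each is the image of a body between $tB/k$ and $tkB$ under a volume preserving affine map. That map and its inverse have coefficients bounded by $C\rho^C$. Rounding the coefficients shows that these sets are covered by $C\rho^C$ families $g(t\mathcal J)$, with $g$ volume preserving.

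In any family that is needed, the envelope $g(2ktB)$ reaches distance $\rho$. Hence a fixed fraction of the common core $g(tB/2k)$ lies at distance at least $c\rho$ from 0. By (3.1) and Lemma 3.1,
$$\mathbb EZ(g(t\mathcal J))\le r+c_1\sigma R^\beta-c\sigma\rho^\beta+C\sqrt\nu\le r-c\sigma\rho^\beta/2,$$
provided $c_1$ is small and $R$ large. The probability that $Z\ge r$ is thus at most $2\exp(-c\tau^2\rho^{2\beta})$. Sum over the families and over $l$.

A set reaching beyond distance $1/h$ has mean count at most $(1-c)r$, by the same reasoning. It lies in a polytope with a bounded number of facets and mean count at most $(1-c/2)r$. These polytopes form a Vapnik–Chervonenkis class. By the relative deviation inequality for such classes, one of them holds $r$ observations with probability at most $Cn^Ce^{-cr}$. Finally, $\tau\ge\tau_0$ implies $r\ge cn^{2\beta/(k+2\beta)}$. ∎

We next describe the covering used in the finer comparisons. When $\mathscr S$ is the class of ellipsoids, restrict $U_\varepsilon$ to ellipsoids. Fix $R$ and $\varepsilon$, and let $\mathcal K_R$ consist of the members of $\mathscr S$ of volume $|B|$ in $2RB$. Choose volume preserving affine maps $g_i$, at most $C\varepsilon^{-C}$ in number, such that every ellipsoid in $\mathcal K_R$ lies in some $g_iU_{\varepsilon/2}$. Call the families $g_iU_\varepsilon$ *cells*.

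The closure $\mathcal K'$ of the uncovered part of $\mathcal K_R$ is compact and contains no ellipsoid. It is empty when $\mathscr S$ is the class of ellipsoids. For $k\ge3$ and $t$ near 1, Theorem 2.1 gives
$$M(tg_iU_\varepsilon)=M(tU_\varepsilon),\qquad \nu^{-1/2}\{M(tU_\varepsilon)-M(t\mathcal K')\}\to\infty .\tag{3.3}$$

At the scale $h=h_n$ we have $\sigma=\sqrt\nu$. Put $X_n(E)=\{N(E)-\nu|E|\}/\sqrt\nu$. Ellipsoids form a Vapnik–Chervonenkis class, so $X_n$ converges in distribution to $X$ in the supremum norm on every bounded family of ellipsoids [19].

The next lemma allows a container that depends on the data in any way. This will be needed for the iteration.

**LEMMA 3.3.** *Let $k\ge3$, $h=h_n$ and $r/\nu_n\to v\in(0,\infty)$. Let $D_n$ be random convex bodies with $(X_n,D_n)\to(X,D)$ in distribution, where $D$ almost surely contains an ellipsoid of volume greater than $v$. Let $T_n$ have least volume among the members of $\mathscr S$ that lie in $D_n$ and hold $r$ observations. Then in every distributional limit $(X,D,T)$, the set $T$ maximizes $X$ among the ellipsoids of volume $v$ in $D$.*

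**PROOF.** In this proof let $B$ be the centered ball of volume $v$; the preceding constructions carry over by scaling. We may assume $D_n\subset RB$ for a fixed $R$. Fix a small $\varepsilon$, and define $t_*$ by $M(t_*U_\varepsilon)=r$. Then $t_*\to1$. Consider the grid
$$t=t_*+l\varepsilon\nu^{-1/2},\qquad l\in\mathbb Z,\quad |l|\le\varepsilon^{-2}.$$
We claim that for large $n$, with probability at least $1-\varepsilon$, for all cells and all grid values,
$$\bigl|Z(tg_iU_\varepsilon)-M(tU_\varepsilon)-\sqrt\nu\,X_n(g_iB)\bigr|\le\varepsilon^{1/3}\sqrt\nu,\qquad Z(t\mathcal K')<r.\tag{3.4}$$

Apply Lemma 3.1 with $A_\pm=tg_i((1\pm\varepsilon)B)$. It shows that $Z(tg_iU_\varepsilon)-N(tg_iB)$ has mean $M(tU_\varepsilon)-\nu|tB|+O(\varepsilon\sqrt\nu)+o(\sqrt\nu)$. It also shows that this difference deviates from its mean by $\varepsilon^{1/3}\sqrt\nu/2$ with probability at most $C\exp(-c\varepsilon^{-1/3})$. There are only $C\varepsilon^{-C}$ pairs $(i,t)$, and $X_n(tg_iB)-X_n(g_iB)\to0$ in probability. This gives the first part of (3.4). The second part follows from Lemma 3.1 and (3.3), since $M(tU_\varepsilon)=r+O(\sqrt\nu)$ on the grid.

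Call an index $i$ *feasible* if $g_i((1+2\varepsilon)B)\subset D_n$. For small $\varepsilon$, a feasible index exists with high probability. Write $|T_n|=t_n^kv$. The uniform law of large numbers gives $t_n\ge1-o_P(1)$.

At the two ends of the grid, (3.2) shows that $M(tU_\varepsilon)$ differs from $r$ by at least $c\sqrt\nu/\varepsilon$. Also $X_n$ is bounded in probability. So, with high probability, a feasible cell reaches the count $r$ at the upper end, while no cell reaches it at the lower end. It follows that $t'<t_n\le t$ for two consecutive grid values $t',t$.

Dilate $T_n$ about its centroid to volume $t^kv$. It still holds $r$ observations, so by (3.4) it belongs to some $tg_iU_\varepsilon$. For each feasible $i'$, minimality of $T_n$ gives $Z(t'g_{i'}U_\varepsilon)<r$. Comparing the two counts by (3.4) and (3.2), we obtain
$$X_n(g_iB)\ge X_n(g_{i'}B)-C\varepsilon^{1/3},\qquad d_H(T_n,g_iB)\le C\varepsilon .$$

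Let $n\to\infty$ and then $\varepsilon\to0$. Thus $T$ is an ellipsoid of volume $v$ in $D$, and $X(T)\ge X(E)$ for every ellipsoid $E$ of volume $v$ in the interior of $D$.

These $E$ are dense among the ellipsoids of volume $v$ in $D$. To see this, write ellipsoids as $z+AB$ with $A$ positive definite. Move $(z,A)$ slightly toward an ellipsoid of larger volume in $D$. This stays in $D$ and increases the volume, since $(\det A)^{1/k}$ is concave. Then shrink about the center. Continuity of $X$ completes the proof. ∎

**THEOREM 3.1.** *Let $k\ge3$, let $f$ have a peak of order $\beta$ at $\theta$, and let $r/\nu_n\to v\in(0,\infty)$. Let $S_n$ be a smallest convex set, and $E_n$ a smallest ellipsoid, holding $r$ observations. Then $X$ almost surely has a unique maximizer $E(v)$ among the ellipsoids of volume $v$, and*
$$\bigl(h_n^{-1}(S_n-\theta),\ h_n^{-1}(E_n-\theta)\bigr)\to(E(v),E(v))$$
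*in distribution in the Hausdorff metric. In particular, $d_H(S_n,E_n)=o_P(h_n)$. If $\theta_n$ is the centroid of $S_n$, then $h_n^{-1}(\theta_n-\theta)$ converges in distribution to the center of $E(v)$.*

**PROOF.** A continuous Gaussian process on a $\sigma$-compact space, with nondegenerate increments, almost surely has at most one maximizer [11, Lemma 2.6]. Take $D_n=RB$ in Lemma 3.3. For either class, the minimal set within $RB$ converges, jointly with $X_n$, to the maximizer of $X$ within $RB$.

By Lemma 3.2, the unrestricted minimal sets lie in $RB$ with probability close to 1 when $R$ is large. Applying the previous paragraph to every $R'>R$, the maximizer of $X$ within $R'B$ lies in $RB$ with the same high probability. So a global maximizer exists almost surely, and both sets converge to it jointly with $X_n$. ∎

## 4. Convergence rate and limit laws for the iterated estimate

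**DEFINITION 4.1.** Fix $p\in(0,1)$ and a starting index $j_0\geq 1$, and put $r_j=\lceil p^jn\rceil$. Let $S^{j_0}$ be a minimal set for $r_{j_0}$. For $j>j_0$, let $S^j$ have least volume among the members of $\mathscr S$ that lie in $S^{j-1}$ and hold $r_j$ observations. Continue as long as $r_j\ge k+1$. Let $\hat\theta_n$ be any point of the last set.

With convex sets and $j_0=1$, this is the fixed proportion form of the iteration in [18]. The construction is affine equivariant, so at an elliptical peak we may take $\theta=0$ and $q(x)=|x|^\beta$.

**LEMMA 4.1.** *Let $q(x)=|x|^\beta$, $r=\nu|B|$ and $\eta>0$. If $h$ is small and $\tau$ and $n$ are large, every rescaled minimal set $T$ satisfies $d_H(T,B)\le\eta$, except with probability $Ce^{-c\tau^2}+\exp(-n^c)$.*

**PROOF.** By Lemma 3.2 we may assume $T\subset RB$. Lemma 3.1 and the uniform law of large numbers then show that $|T|/|B|$ is not appreciably below 1, except with probability $Ce^{-c\nu}$.

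The ball uniquely minimizes $\int_Kq$ among bodies of its volume. By compactness there is $b>0$ such that
$$\int_Kq\ge\int_Bq+4b\qquad\text{for }K\in\mathcal K_R\text{ with }d_H(K,B)\ge\eta/2.$$
Choose $\varepsilon$ with $\int_{(1+\varepsilon)B}q\le\int_Bq+b/2$, and then $t$ with
$$M(tU_\varepsilon)=r+\sigma\Bigl(\int_Bq+2b\Bigr).$$
This $t$ is close to 1. By Lemma 3.1, $\mathbb EZ(tU_\varepsilon)\ge r+b\sigma-C\sqrt\nu$.

Now let $\mathcal A$ consist of those members of one cell, or of $\mathcal K'$, that lie in $\mathcal K_R$ at distance at least $\eta/2$ from $B$. Then
$$M(t\mathcal A)\le M(tU_\varepsilon)+C\sqrt\nu .$$
For $k\ge3$ this follows from (3.3). For $k=2$ it holds because $\Gamma_\nu=O(\sqrt\nu)$ for bounded families of plane convex sets, by their bracketing entropy [4, 19]. Lemma 3.1 gives $\mathbb EZ(t\mathcal A)\le r-b\sigma+C\sqrt\nu$.

There are finitely many such $\mathcal A$. Except with probability $Ce^{-c\tau^2}$, we therefore have $Z(tU_\varepsilon)\ge r$ and $Z(t\mathcal A)<r$ for all of them. The first inequality gives $|T|\le t^k|B|$. The others show that a slight dilation of $T$, rescaled by $1/t$, is within $\eta/2$ of $B$. ∎

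**THEOREM 4.1.** *Let $k\ge2$ and $p\in(0,1)$, and let $f$ have an elliptical peak of order $\beta$ at $\theta$. Assume one of the following.*

*(i) $\mathscr S$ is the class of convex bodies, $j_0=1$, and $f$ is continuous. For each $\lambda>0$, the set $\{f\ge\lambda\}$ is convex and $\{f=\lambda\}$ has volume zero.*

*(ii) $\mathscr S$ is either class, and $j_0$ is a fixed integer, sufficiently large depending on $f$ and $p$.*

*Then $\hat\theta_n-\theta=O_P(n^{-1/(k+2\beta)})$.*

**PROOF.** Let $h^{(j)}$ and $\tau_j$ be the values of $h$ and $\tau$ belonging to $r_j$. The ratios $h^{(j+1)}/h^{(j)}$ tend to $p^{1/k}$, uniformly while $\tau_j\ge1$. Choose $\eta$ so small that sets within relative distance $\eta$ of two successive balls $h^{(j)}B$ must be nested.

Take $j_1$ large enough for Lemma 4.1 to apply to all $j\ge j_1$ with $\tau_j\ge A$, where $A$ is large. The $\tau_j$ decrease geometrically. So all unrestricted minimal sets in this range are nested, except with probability $Ce^{-cA^2}+o(1)$. Under (ii), take $j_0\ge j_1$.

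Under (i), consider a fixed $j\le j_1$, and let $C_j=\{f\ge\lambda_j\}$ have probability $p^j$. By the uniform law of large numbers for convex sets [14], a minimal set $T$ for $r_j$ has probability at least $p^j-o_P(1)$ and volume at most $|C_j|+o_P(1)$. Hence $\int_{T\triangle C_j}|f-\lambda_j|\to0$ in probability, and by convexity $d_H(T,C_j)\to0$. Continuity of $f$ puts $C_{j+1}$ in the interior of $C_j$. So the first $j_1$ minimal sets are also nested, with probability tending to 1.

While the unrestricted minimal sets are nested, each $S^j$ is itself an unrestricted minimal set, by induction. At the last $j$ with $\tau_j\ge A$, we thus have $\hat\theta_n\in S^j\subset2h^{(j)}B$, and $h^{(j)}\le C_Ah_n$. Since $A$ is arbitrary, the theorem follows. ∎

Beyond this range the restriction to the previous set becomes active. To describe the limit, let $k\ge3$ and fix $v>0$.

**DEFINITION 4.2.** The *chain started at* $-J$ has $E_{-J}=E(vp^{-J})$. For $j>-J$, the set $E_j$ maximizes $X$ among the ellipsoids of volume $vp^j$ contained in $E_{j-1}$.

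The following observation will be used repeatedly.

(∗) If a nonnegative function supported in $E_j$ is added to the white noise, the sets $E_i$ with $i\le j$ remain maximizers, and remain unique if they were.

This holds because each of these sets receives the largest possible increment.

**LEMMA 4.2.** *Almost surely every $E_j$ is unique, and the $E_j$ shrink to a point $\xi_J$.*

**PROOF.** Suppose the first tie occurs at step $j>-J$. Then some ball with rational center and radius lies in one maximizer and misses another. Add any positive multiple of its indicator to the noise. By (∗) the earlier sets are unchanged, and now no maximizer at step $j$ misses the ball. So, for a given ball, this kind of tie occurs at no more than one point of each line in the direction of its indicator. The coordinate of the noise along that line is an independent normal variable. The tie therefore has probability zero.

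For the second assertion, number the chain from 0, and let dilations of ellipsoids be taken about their centers. Choose $\eta$ with $p^{1/k}<1-2\eta$. Say that step $j$ *contracts* if $E_{j+1}\subset(1-\eta)E_j$. It suffices to show that infinitely many steps contract.

Fix $\varepsilon$ small compared with $\eta$. Say that an ellipsoid $Q$ *approximates* $E$ if $|Q|=|E|$ and $(1-\varepsilon)Q\subset E\subset(1+\varepsilon)Q$. Choose countably many ellipsoids, the roots, that approximate all ellipsoids of volume $|E_0|$. Give each node $Q$ a set of children that approximate all ellipsoids of volume $p|Q|$ in $2Q$. By affine invariance, a fixed number $m$ of children suffices. The chain then determines a path $Q_0,Q_1,\dots$, where $Q_j$ approximates $E_j$ and depends only on $E_0,\dots,E_j$. Put
$$Y(Q)=|Q|^{-1/2}\sup\{|W(E)|:E\subset2Q,\ E\text{ an ellipsoid}\}.$$

The mean of $Y(Q)$ is a finite constant. Along a fixed path, $\sum_{j<l}Y(Q_j)$ is a Lipschitz function of the noise, with constant at most
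$$\Bigl\|\sum_{j<l}|Q_j|^{-1/2}1_{2Q_j}\Bigr\|_2\le C\Bigl(\sum_{i,j<l}p^{|i-j|/2}\Bigr)^{1/2}\le C\sqrt l .$$
By Gaussian concentration, the sum exceeds $Al$ with probability at most $e^{-cA^2l}$ when $A$ is large. Each root has at most $m^l$ paths of this length. Fix $A$ large enough to apply the Borel–Cantelli lemma. Then, almost surely, infinitely many $j$ are *good*, meaning that
$$Y(Q_j)\le2A\qquad\text{and}\qquad |Q_j|^{1/2}\sup_{E_j}q\le1 .$$

At a good $j$, let $Q'=p^{1/k}Q_j\subset E_j$, and add $\psi=A'|Q'|^{-1/2}1_{Q'}$ to the noise. By (∗), this leaves $E_0,\dots,E_j$ and $Q_j$ unchanged. The original $X$ is bounded by $(2A+1)|Q_j|^{1/2}$ on ellipsoids in $E_j$. Comparison with $Q'$ shows that the new $E_{j+1}$ covers all but a fraction $CA/A'$ of $Q'$. For a large fixed $A'$, step $j$ now contracts.

On the good event, both $\|\psi\|_2$ and $|W(\psi)|$ are bounded by constants. So the Cameron–Martin density of this shift is bounded below there. Let $F_{i,j}$ be the event that none of the steps $i,\dots,j-1$ contracts. Apply the shift separately for each possible value of $Q_j$. The images are disjoint because $Q_j$ is preserved. Hence
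$$\mathbb P(F_{i,j}\setminus F_{i,j+1})\ge c\,\mathbb P(F_{i,j}\cap\{j\text{ good}\}).$$
The left sides sum over $j$ to at most 1. So on $F_{i,\infty}$ only finitely many $j$ are good, almost surely. Therefore $\mathbb P(F_{i,\infty})=0$ for every $i$. ∎

Lemma 4.1 and Theorem 3.1 show that $E(vp^{-J})\subset E(vp^{-J-1})$, except with a probability that is summable in $J$. When this inclusion holds, the chains started at $-J$ and $-J-1$ agree. So $\xi_J$ is almost surely constant for large $J$. Call its final value $\xi(v)$.

**THEOREM 4.2.** *Let $k\ge3$, and assume the conditions of Theorem 4.1. Let $j_n$ be the first index with $p^{j}n\le\nu_n$. Along any subsequence on which $p^{j_n}n/\nu_n\to v$,*
$$h_n^{-1}(\hat\theta_n-\theta)\to\xi(v)$$
*in distribution, and $\xi(v)$ is not almost surely constant. The convex estimate, under (i) or (ii), and the ellipsoid estimate, under (ii), differ by $o_P(h_n)$.*

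**PROOF.** By the proof of Theorem 4.1, $S^{j_n-J}$ is an unrestricted minimal set with probability close to 1 when $J$ is large. By Theorem 3.1, the rescaled minimal set converges to $E(vp^{-J})$ jointly with $X_n$.

Apply Lemma 3.3 repeatedly, each time with the preceding set as container, and use the uniqueness in Lemma 4.2. For either class, any finite number of subsequent sets converge, jointly with $X_n$, to the chain started at $-J$. The estimate lies in all of these sets, and the chain shrinks to $\xi_J$. Letting $J\to\infty$ proves the convergence.

Both estimates converge jointly with $X_n$ to the same function of $X$. Every subsequence has a further subsequence of the stated kind, so their difference is $o_P(h_n)$.

Finally, for large $J$ there is positive probability that $E_{-J}$ is close to a centered ball and that the sets $E(vp^{-J'})$, $J'\ge J$, are nested. Choose finitely many strictly nested balls inside $E_{-J}$, of volumes $vp^{-J+1},vp^{-J+2},\dots$, the last of which misses 0. Add large multiples of their indicators to the noise, one after another. By (∗), each addition preserves the earlier sets and brings the next set close to the chosen ball. Such shifts preserve positive probability, so $\mathbb P(\xi(v)\ne0)>0$. Since $\xi(v)$ is symmetrically distributed about 0, it is not constant. ∎

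## 5. The plane

In the plane, the gain from overfitting has the same order as the signal, and the two classes give different sets.

**THEOREM 5.1.** *Let $k=2$, with the other assumptions of Theorem 3.1. The sets $h_n^{-1}(S_n-\theta)$ are tight, and each of their distributional limits is almost surely not an ellipse.*

**PROOF.** Tightness follows from Lemma 3.2, and the rescaled areas tend to $v$. In the plane, $X_n$ converges to a continuous process $X$ on the convex subsets of any bounded region [4]. No convex set with the area of $S_n$ holds more than $r$ observations, since deleting a vertex of their hull would give a smaller admissible set. So every limit maximizes $X$ among convex sets of area $v$.

Map a given ellipse of area $v$ to a disk. Perturb the squared radial function by $c/s$ disjoint smooth bumps, each of angular width $s$, height $cs^2$ and integral zero. For either sign of each bump, the set remains convex and keeps its area. Choosing the better signs raises $W$ by at least $c\sqrt s$, except with probability $e^{-c/s}$. The integral of $q$ changes by $O(s^2)$.

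A union bound makes this hold simultaneously on an $s^4$-net of the ellipses of area $v$ in $RB$. Passing from an ellipse to a nearest member of the net changes $X$ by $o_P(\sqrt s)$, uniformly. Letting $s\to0$ and $R\to\infty$ shows that almost surely no ellipse is a maximizer. ∎

**REMARKS.** In case (i) of Theorem 4.1, the procedure uses no knowledge of $\beta$, of the scale, or of the orientation of the peak. Its rate has no logarithmic factor and equals the minimax rate of [1]. Our statements concern each fixed density; uniformity over a class of densities is not asserted.

Theorem 3.1 does not require convex contours. If the contours near the mode are cubes, the smallest convex set still has an ellipsoidal limit. Ellipticity enters only in Lemma 4.1, where the signal and the overfitting gain must favor the same shape.

Two questions remain open here. The first is the behavior of the iteration at peaks that are not elliptical. The second is the limit law of the one-step estimate when $r/\nu_n$ tends to 0 or to infinity.
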